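# Mining Boolean Associations without Support: A Classification of All Expressions, up to Polynomials, under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-Hashing finds similar pairs of columns in a 0/1 table, whatever their support. We study rules over more columns. Given a Boolean function $F$ of $k$ variables and a list of admissible columns for each position, the task is to choose $c_0,\dots,c_k$ so that $c_0$ is as similar as possible to $F(c_1,\dots,c_k)$.

We show that two parameters govern this problem for every $F$: the least treedepth $\tau$ of a DNF for $F$, and the sensitivity $s_0$ of $F$ at its zeros. With $m$ columns and $n$ rows, the best rule can be approximated within a factor $s_0^2$ in time about $nm^{\tau+1}$. Conversely, under the randomized Exponential Time Hypothesis (ETH), every algorithm has running-time exponent or approximation factor $(\tau+s_0)^{\Omega(1)}$.

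Under the same hypothesis, we determine within a factor $O(\log^2k)$ the exponent of exact mining for every $F$, and of approximate mining for every monotone $F$ when the approximation factor may depend on $F$. Under randomized Gap-ETH, every read-once or symmetric expression requires exponent $\Omega(k)$, even to tell similarity $0.99$ from $0.01$.

## 1 Introduction

Classical association-rule mining [1] is efficient because it discards infrequent items. Cohen et al. [12] showed that, for pairs of columns, hashing can take over that role. They also observed that their signatures handle the rule $c_0\approx c_1\vee c_2$, that a conjunction is harder, and they predicted an overhead exponential in the number of columns for larger expressions.

The pair problem has since been studied closely [2, 4, 11]. Rules with Boolean expressions are sought in practice, for instance in redescription mining [24], and several general forms of rule mining are NP-hard [5, 8]. These results do not say what a *given* expression costs. Is the overhead a defect of hashing, or does every algorithm pay it? Does it depend on the number of columns, or on how they are combined?

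We answer these questions, up to polynomials and under ETH, for all Boolean functions. Under Gap-ETH, the prediction of [12] holds in the strongest sense for every expression in which each variable occurs once. It fails for other expressions, some of which are cheap to mine approximately although they are expensive to mine exactly.

The closest earlier classifications are by Bringmann, Fischer and Künnemann [10], and by the same authors with Cassis [9]. They also choose one vector from each of $k$ lists and apply a predicate to every coordinate, and they use restrictions of the predicate as gadgets. They determine when exhaustive search can be beaten by a polynomial factor. We ask how large the exponent is, over the whole range from $1$ to $k$.

Grohe [17] and Marx [23] studied that question for constraint satisfaction, where the constraint graph is given and the input may place any relation on each edge. Here no graph is given, and the same function is applied to every row. We must therefore extract the right hypergraph from $F$. We also meet a second source of hardness, sensitivity, which is present even when this hypergraph has no edges.

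## 2 Summary of Results

Fix $F:\{0,1\}^k\to\{0,1\}$, depending on all of its $k\ge2$ variables. The input is an $n\times m$ matrix over $\{0,1\}$ and lists $L_0,\dots,L_k$ of its columns, where the columns in $L_0$ are nonzero. The lists may overlap. Our lower bounds use the freedom to make them different.

A *rule* is a choice of $c_i\in L_i$ for each $i$, and $c_0$ is its *head*. Apply $F$ to $c_1,\dots,c_k$ row by row. Let $\mathrm{TP}$ and $\mathrm{FP}$ count the rows where the result is 1 and the head is 1 or 0, respectively. The similarity of [12] between the head and the derived column is
$$S=\frac{\mathrm{TP}}{|c_0|+\mathrm{FP}}.$$
Let $\mathrm{opt}$ be its maximum over all rules. There is no support requirement.

For $0<\eta<1/2$, the *$\eta$-gap problem* is to distinguish $\mathrm{opt}\ge1-\eta$ from $\mathrm{opt}\le\eta$. An algorithm has *exponent* $e\ge1$ if it runs in time $O((mn)^e)$, with a constant that may depend on $F$ and $\eta$. ETH and Gap-ETH are always meant for randomized algorithms.

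We use the following parameters.

- A rooted forest on $[k]$ *supports* a DNF if the variables of each term lie on one root-to-leaf path. Its *height* is the largest number of vertices on such a path. Let $\tau$ be the least height of a forest supporting some DNF for $F$.
- Let $\pi$ be the least height of a forest supporting, in the same sense, the monomials of the real multilinear polynomial of $F$.
- Let $s_b$ be the maximum, over $x$ with $F(x)=b$, of the number of single-bit flips of $x$ that change $F$. Let $s=\max(s_0,s_1)$.

**Theorem 1** *For every $F$, after preprocessing that depends only on $F$, a rule of similarity at least $\mathrm{opt}/s_0^2$ can be found with $O(k^2nm^{\tau+1}\log(kn))$ operations.*

**Theorem 2** *Assume ETH. If an algorithm of exponent $e$ solves the $\eta$-gap problem for $F$, then, with absolute constants:*

a) $e=\Omega\big(\tau/(\ell\log^2k)\big)$, *where $\ell=s_0+1$ in general and $\ell=2$ for monotone $F$;*

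b) $e=\Omega(s_1)$;

c) $e=\Omega\big(\eta^2s_0^{1/10}\big)$.

Together these give the classification. Let $\mathrm{cost}(F)$ be the infimum of $e+C$ over algorithms of exponent $e$ that find a rule of similarity at least $\mathrm{opt}/C$. Put $w=\tau+s_0$.

**Theorem 3** *Assume ETH. Every $F$ satisfies*
$$\Omega(w^{1/91})\le \mathrm{cost}(F)\le O(w^2).$$
*In particular, a family of expressions can be mined with exponent and approximation factor polylogarithmic in $k$ if and only if $\tau$ and $s_0$ are polylogarithmic in $k$.*

**Proof:** The upper bound is Theorem 1. For the lower bound, put $x=e+C$. A $C$-approximation solves the gap problem with $\eta=1/(C+2)$. Parts (b) and (c) of Theorem 2 then give $s=O(x^{30})$. By Simon's theorem [26], a function depending on $k$ variables has $\log k=O(s)$. Part (a) now gives $\tau=O(xs^3)=O(x^{91})$. ■

We have not optimized the power $1/91$. Two settings admit much sharper answers.

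**Theorem 4** *For every $F$, an optimal rule can be found with exponent $\pi+1$. Under ETH, deciding whether $\mathrm{opt}=1$ requires exponent $\Omega(\pi/\log^2k)$.*

**Theorem 5** *Assume Gap-ETH and fix $\eta$. With constants depending only on $\eta$, the $\eta$-gap problem requires exponent $\Omega(s+\sqrt w/\log k)$ for every $F$. It requires exponent $\Omega(k)$ if $F$ is symmetric or is a read-once formula over $\wedge,\vee,\oplus,\neg$.*

Figure 1 gives examples. In its last two rows, $O(\log k)$ address variables select a pair $\{i,j\}$ of the remaining variables, and every pair can be selected.

| Expression | $\tau$ | $s_0$ | $\pi$ |
|---|---|---|---|
| Disjunction | $1$ | $k$ | $k$ |
| Conjunction | $k$ | $1$ | $k$ |
| Balanced decision tree on distinct variables | $O(\log k)$ | $O(\log k)$ | $O(\log k)$ |
| Selected $x_i\vee x_j$ | $O(\log k)$ | $O(\log k)$ | $\Theta(k)$ |
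| Selected $x_i\wedge x_j$ | $\Theta(k)$ | $O(\log k)$ | $\Theta(k)$ |

Figure 1. The three parameters for some expressions

Section 3 identifies the hypergraph that determines $\tau$ and derives the algorithm. Section 4 embeds a coloring problem in that hypergraph. Section 5 treats sensitivity.

Our ETH reductions start from 3-coloring of bounded-degree graphs on $N$ vertices, which requires time $2^{\Omega(N)}$ under ETH by sparsification [19] and the standard linear-size reductions. All parameters other than $N$ stay fixed as $N$ grows.

## 3 Links and the Mining Scheme

A function has many DNFs, and a lower bound in terms of $\tau$ must defeat all of them. We therefore first describe $\tau$ through local patterns of $F$.

### 3.1 Links

A *zero* is a point at which $F=0$. Write $z^J$ for $z$ with the coordinates in $J$ flipped.

**Definition 1** *A set $T\subseteq[k]$ with $|T|\ge2$ is a* link *if there are zeros $z$ and $z^T$ such that at most one of the points $z^J$, $\emptyset\ne J\subsetneq T$, is a zero.*

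All but at most one of the coordinates in $T$ are sensitive at $z$, so $|T|\le s_0+1$.

If $F$ is monotone, every link has size two. Indeed, suppose $z$ has $a$ ones in $T$. The points of the subcube spanned by $z$ and $z^T$ that lie below one of them are zeros. There are $2^a+2^{|T|-a}-1$ such points, which exceeds three when $|T|\ge3$.

The next lemma shows that links account for all dependence within the zero set.

**Lemma 1** *Let $A,B\subseteq[k]$ be disjoint, and suppose that no link contained in $A\cup B$ meets both. For any assignment to the remaining variables, the set $R\subseteq\{0,1\}^A\times\{0,1\}^B$ of zeros is a product set.*

**Proof:** Otherwise choose $(a,b),(a',b')\in R$ with $(a,b')\notin R$, at the least possible Hamming distance. Then $a\ne a'$ and $b\ne b'$.

Let $(a'',b'')$ be any third point of $R$ in the subcube they span. It is closer to each of them than they are to each other. By minimality, $(a,b'')\in R$ and $(a'',b')\in R$. These two points again have the missing combination $(a,b')$, so
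$$d_H(a,a'')+d_H(b'',b')\ge d_H(a,a')+d_H(b,b').$$
This forces $(a'',b'')=(a',b)$. Hence the subcube has at most one further zero, and its free coordinates form a link meeting both $A$ and $B$, a contradiction. ■

For a hypergraph on $[k]$ and a set $V\subseteq[k]$, connectivity in $V$ refers only to hyperedges *contained* in $V$. Define the *depth* $D(V)$ as follows.

- $D(\emptyset)=0$.
- If $V$ is disconnected, $D(V)$ is the largest depth of a component.
- If $V$ is connected, $D(V)=1+\min_{v\in V}D(V\setminus\{v\})$.

For graphs this is treedepth. The recursion produces a forest of height $D([k])$, in which each deleted vertex is the root of its component.

Take this forest for the hypergraph of links, and let $\mathrm{anc}(v)$ be the set of proper ancestors of $v$. Call a partial assignment *alive* if it extends to a zero. Set $g_v(x)=1$ if $x$ is alive on $\mathrm{anc}(v)$ but not on $\mathrm{anc}(v)\cup\{v\}$, and $g_v(x)=0$ otherwise.

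**Lemma 2** *The function $G=\sum_vg_v$ satisfies $F\le G\le s_0F$.*

**Proof:** Consider a link that avoids $\mathrm{anc}(v)$ and meets the subtree of $v$. It survives each deletion on the path to $v$, and so lies inside that subtree. Lemma 1 therefore gives an exchange property: if two zeros agree on $\mathrm{anc}(v)$, copying the values on the subtree of $v$ from one to the other yields a zero.

Fix $x$, and let $U$ be the set of vertices $u$ such that $x$ is alive on $\mathrm{anc}(u)\cup\{u\}$. This set is closed under taking ancestors. We claim that some zero $z$ agrees with $x$ on all of $U$.

Start with any zero and process $U$ from the roots downward. At $u$, copy the subtree of $u$ from a zero that agrees with $x$ on $\mathrm{anc}(u)\cup\{u\}$. The result is still a zero, and no vertex processed earlier is changed. This proves the claim.

If $G(x)=0$, then $U=[k]$, so $F(x)=0$. The converse is immediate.

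Now let $g_v(x)=1$. Then $z$ agrees with $x$ on $\mathrm{anc}(v)$, so $z_v\neq x_v$. Flipping $z_v$ gives a point that agrees with $x$ on $\mathrm{anc}(v)\cup\{v\}$, where $F$ must be 1. All such $v$ are thus sensitive at the same zero $z$, and $G(x)\le s_0$. ■

**Proposition 1** *The depth of the hypergraph of links equals $\tau$.*

**Proof:** Lemma 2 gives $F=\bigvee_vg_v$, and each $g_v$ depends on one root path. Thus $\tau\le D([k])$.

Conversely, take a DNF with a supporting forest, and join two variables when they share a term. Every link $T$ is connected in this graph. For if no term meets both $J$ and $T\setminus J$, then each term evaluates at $z^J$ as it does at $z$ or at $z^T$. Both $z^J$ and $z^{T\setminus J}$ would then be zeros.

A set connected by links is therefore connected in the graph, and so contains a vertex that is an ancestor of all its other vertices. Always deleting that vertex shows that $D([k])$ is at most the height of the forest. ■

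### 3.2 The Mining Scheme

Define $\widetilde{\mathrm{TP}}$ and $\widetilde{\mathrm{FP}}$ by summing $G$, in place of $F$, over the rows with head 1 and head 0. Let $\widetilde S=\widetilde{\mathrm{TP}}/(|c_0|+\widetilde{\mathrm{FP}})$. Lemma 2 gives $S/s_0\le\widetilde S\le s_0S$, so a rule that maximizes $\widetilde S$ has $S\ge\mathrm{opt}/s_0^2$. We find one by the standard recursion over a forest (see [14]).

**The Algorithm:**

1. Compute the forest and tabulate the functions $g_v$. This step does not use the data.
2. For a head $c_0$ and a number $t$, write $\widetilde{\mathrm{TP}}-t\,\widetilde{\mathrm{FP}}$ as a sum of one score per vertex. The score of $v$ depends only on the columns chosen on its root path.
3. To optimize the subtree of $v$, given the columns of its ancestors, try each column of $L_v$. Compute the score of $v$, and optimize the subtrees of its children separately. The resulting maximum is at least $t|c_0|$ exactly when some rule with this head has $\widetilde S\ge t$.
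4. For each head, use binary search on $t$. Return the rule with the largest $\widetilde S$.

Step 3 takes $O(k^2nm^\tau)$ operations. The values of $\widetilde S$ are fractions in $[0,k]$ with denominators at most $kn$, so $O(\log(kn))$ rounds suffice. This proves Theorem 1.

For the upper bound in Theorem 4, use a forest supporting the polynomial of $F$. Let $g_v$ be the sum of the monomials whose deepest variable is $v$, with the constant term assigned to a root. Then $G=F$, and the same algorithm is exact.

## 4 Lower Bounds from Links

A link can force its positions to agree on a bit. We use links to carry information between positions, following Marx's method of turning flows into embeddings [23]. One extra difficulty is that every member of a link must store what the link carries.

A *path* from $u$ to $u'$ is a sequence of distinct hyperedges in which consecutive ones intersect, the first contains $u$, and the last contains $u'$. It may be empty if $u=u'$. It *touches* its endpoints and all members of its hyperedges.

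A *routing of load $\lambda$* consists of a nonempty set $U$ and a distribution on paths for each pair in $U^2$. For a uniformly random pair and a path drawn for it, each vertex must be touched with probability at most $\lambda$.

**Lemma 3** *A hypergraph on $[k]$ of depth $D$, with hyperedges of size at most $\ell$, has a routing of load $O(\ell\log^2k/D)$.*

**Proof:** We adapt the line-embedding argument for vertex cuts (compare [16]). A *split* of $U$ is a partition $(A,X,B)$ such that no hyperedge contained in $A\cup B$ meets both $A$ and $B$. Write $M=\max(|A|,|B|)$. Let $H_j$ be the $j$th harmonic number, and put $t=D/(2H_k)$.

Suppose every nonempty $U$ had a split with $M<|U|$ and $|X|\le t(1-M/|U|)$. Induction would give
$$D(U)\le|X|+\max(D(A),D(B))\le t(1-M/|U|)+tH_M\le tH_{|U|},$$
which is false for $U=[k]$. So there is a nonempty $U$ all of whose splits satisfy
$$|X|\ge t(1-M/|U|).\tag{1}$$
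In particular, $U$ is connected and $|U|\ge t$. From now on we use only hyperedges contained in $U$.

Let $\lambda$ be the least load of a routing on $U$. By the minimax theorem, there is a probability vector $y$ on $U$ such that the least $y$-weight touched by a path, averaged over all pairs, is $\lambda$. Give each hyperedge $T$ the length $y(T)$, and let $\mathrm{dist}$ be the shortest-path pseudometric. Then
$$\lambda\le \mathbb E\,\mathrm{dist}(u,u')+1/|U|.$$
By Bourgain's embedding theorem in the form of [20], there is a 1-Lipschitz function $f:U\to\mathbb R$ with
$$\mathbb E\,\mathrm{dist}(u,u')\le O(\log k)\,\mathbb E|f(u)-f(u')|.$$

For real $r$, let $X_r=\{v:|f(v)-r|\le\ell y_v\}$. Let $A_r$ and $B_r$ be the remaining vertices with $f<r$ and $f>r$. If a hyperedge $T$ meets both, its heaviest vertex $v$ satisfies $|f(v)-r|\le y(T)\le\ell y_v$, so $v\in X_r$. Hence $(A_r,X_r,B_r)$ is a split.

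If $r$ lies strictly between $f(u)$ and $f(u')$, then $u$ and $u'$ are not both in the larger side. By (1), this has probability at most $2|X_r|/t$. Since $\int|X_r|\,dr=2\ell$, we obtain $\mathbb E|f(u)-f(u')|\le4\ell/t$. Thus $\lambda=O(\ell\log k/t)$. ■

**Lemma 4** *Assume ETH. If the links of $F$ have a routing of load $\lambda$, then for every $\eta$ the $\eta$-gap problem requires exponent $\Omega(1/\lambda)$, with an absolute constant.*

**Proof:** Given a graph to be colored, assign each of its vertices an independent uniform *home* in $U$. For each edge, draw a path between the homes of its endpoints. The degree is bounded, so by Chebyshev's inequality, with high probability, each position is touched by $O(\lambda N)$ paths.

A *label* for position $i$ assigns a pair of distinct colors, coded in three bits, to each edge whose path touches $i$. We require that the edges at each vertex with home $i$ agree on the color of that vertex. There are $2^{O(\lambda N)}$ labels, and $L_i$ has one column for each. There is a single head.

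Create two rows with head 0 for each edge, each link $T$ on its path, and each of its three bits. Let $z,z^T$ be the zeros that define the link.

- A position outside $T$ shows $z_i$ in both rows.
- A position in $T$ shows $(z_i,1-z_i)$ if its bit is 0, and $(1-z_i,z_i)$ if its bit is 1.

If $J\subseteq T$ is the set of positions whose bit is 1, the two rows are $z^J$ and $z^{T\setminus J}$. Both are zeros exactly when $J=\emptyset$ or $J=T$.

Repeat these rows $\lceil1/\eta\rceil$ times. Add one row with head 1 in which every rule shows the same fixed point with $F=1$.

A proper coloring gives a rule with $S=1$. Conversely, if a rule has $\mathrm{FP}=0$, its labels agree along every path and define a proper coloring. So if the graph is not 3-colorable, then $\mathrm{opt}\le\eta$.

An algorithm of exponent $e$ thus decides colorability in time $2^{O(e\lambda N)}$, and $e=\Omega(1/\lambda)$. ■

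Theorem 2(a) follows from Proposition 1 and Lemmas 3 and 4.

For Theorem 2(b), take a point $x$ with $F(x)=1$ and $s_1$ sensitive coordinates. Any two of them, $i$ and $j$, form a link with zeros $x^{\{i\}}$ and $x^{\{j\}}$. Routing each pair over its own link has load at most $2/s_1$.

To finish Theorem 4, join $i$ and $j$ when they share a monomial. This graph has depth $\pi$. For each of its edges, some assignment to the other variables gives
$$F(00)+F(11)\ne F(01)+F(10).$$
One of these sums is 0 or 2, so $\{i,j\}$ is a link of $F$ or of $\neg F$. Apply Lemma 3 with $\ell=2$, and then the construction of Lemma 4, using head 1 in the rows for links of $\neg F$. Then $\mathrm{opt}=1$ exactly when the input graph is 3-colorable.

## 5 Lower Bounds from Sensitivity

A disjunction has no links, so its hardness has another source. Errors that occur in the same row are counted once, and it is hard to choose columns whose errors coincide.

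### 5.1 Key Games

A *key game of arity $d$* has players, each with a list of labels, and a collection of tests. A test names $d$ players, possibly with repetitions, and maps the labels of each named player to *keys*. Given a labeling, one of the $d$ places in a test is *isolated* if its key differs from the keys in all the other places.

The game is *satisfiable* if some labeling makes the keys within every test equal. It is *scattered* if, under every labeling, the average test has at least $d/2$ isolated places.

**Lemma 5** *Let $d=\lceil4/\eta^2\rceil$. Suppose the players are positions of $F$, and that for each test there is a zero at which all its players are sensitive. Then telling satisfiable games from scattered games reduces in polynomial time to the $\eta$-gap problem.*

**Proof:** Each label becomes a column, and a position that is not a player gets one column. For each test, with its zero $z$, and each key $y$ that can occur in it, create a row with head 0. Position $i$ shows $1-z_i$ if it takes part in the test with key $y$, and shows $z_i$ otherwise.

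Let $R$ be the number of tests. Under a satisfying labeling, only one row per test differs from its zero, so $\mathrm{FP}\le R$. An isolated place produces a row in which exactly one sensitive coordinate is flipped. In a scattered game, every rule therefore has $\mathrm{FP}\ge dR/2$.

Add $\lceil1/\eta\rceil R$ rows with head 1 that show a fixed point with $F=1$. The two cases give $\mathrm{opt}\ge1-\eta$ and $\mathrm{opt}\le4/(\eta d)\le\eta$. ■

### 5.2 Hard Key Games under ETH

Theorem 3 needs games in which the number of players is polynomial in both the arity and the exponent to be ruled out. Games with strong soundness are known under Gap-ETH [15, 22], and constant gaps are known under ETH [6, 18]. We know of no statement under ETH with the parameters we need, so we prove one.

The use of vector-valued codes follows [18]. The test for vanishing on a grid follows [3, 7], and the argument about consistent planes is a version of that of Raz and Safra [25].

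**Lemma 6** *Fix integers $h,d\ge2$. There is a randomized reduction from bounded-degree 3-coloring to key games of arity $d$ with $O(h^9d^6)$ players. It runs in time $2^{O(N\log(hd)/h)}$ for large $N$. With high probability, it maps colorable graphs to satisfiable games and all other graphs to scattered games.*

**Proof:** Let $\Delta=12h$. Take a prime $q$ between $C\Delta^3d^2$ and $2C\Delta^3d^2$, where $C$ is a large absolute constant.

**Encoding.** Let $\Gamma=\{1,\dots,h\}^3\subset\mathbb F_q^3$. Distribute the vertices at random into blocks indexed by $\Gamma$, and orient the edges arbitrarily. With high probability, each block has $O(N/h^3)$ vertices and each ordered pair of blocks has $O(N/h^6)$ edges.

Put $\sigma_b(x)=(x_2,x_3,x_1)+b$. At most $8h^3$ values of $b$ suffice to write every pair in $\Gamma^2$ as $(u,\sigma_bu)$, and we use only those.

Let $\chi(\alpha)=\alpha(\alpha-1)(\alpha-2)$. Field elements $\alpha,\beta$ are distinct members of $\{0,1,2\}$ exactly when the two polynomials
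$$\chi(\alpha)\qquad\text{and}\qquad\frac{\chi(\alpha)-\chi(\beta)}{\alpha-\beta}$$
vanish. Let $\Psi_{u,b}$ list these polynomials for all edges from block $u$ to block $\sigma_bu$, padded with zeros to a common length $O(N/h^6)$. It is a map of degree at most three in the color vectors of the two blocks. Set it to zero if $\sigma_bu\notin\Gamma$.

Let $\Lambda_u$, for $u\in\Gamma$, be the Lagrange basis of the grid, and let $V(t)=\prod_{a=1}^h(t-a)$. For vector-valued polynomials $X$ and $Q_{b,j}$ on $\mathbb F_q^3$, define
$$E_b(x)=\sum_{u\in\Gamma}\Lambda_u(x)\,\Psi_{u,b}\big(X(x),X(\sigma_bx)\big)-\sum_{j=1}^3V(x_j)\,Q_{b,j}(x).$$
If every $E_b$ vanishes identically, evaluation on $\Gamma$ shows that $X$ gives a proper coloring.

Conversely, given a proper coloring, let $X$ interpolate it with degree at most $3h$. The first sum then vanishes on $\Gamma$ and has degree at most $\Delta$. Dividing it by the $V(x_j)$ gives polynomials $Q_{b,j}$ of degree at most $\Delta$ for which $E_b\equiv0$. The whole vector $P=(X,(Q_{b,j})_{b,j})$ has $O(N/h^3)$ coordinates.

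**The game.** The players are the $K=q^3+q^2+q$ affine planes of $\mathbb F_q^3$. A label of plane $A$ is a polynomial on $A$ of degree at most $\Delta$, with the same coordinates as $P$. We require that $E_b(x)=0$ whenever both $x$ and $\sigma_bx$ lie in $A$. This can be checked from the label alone.

Each coordinate has $O(h^2)$ coefficients, so there are $q^{O(N/h)}$ labels. If some plane has none, the graph is not colorable, and we output a fixed scattered game.

There is a test for each point $x$ and each $d$-tuple of planes through $x$. The key of a label is its value at $x$. For a colorable graph, the restrictions of $P$ satisfy the game.

**Many consistent pairs.** Suppose some labeling has fewer than $d/2$ isolated places per test on average. We show that the graph is colorable.

Call two planes that meet in a line *consistent* if their labels agree on the whole line, and *conflicting* otherwise. Conflicting labels agree on at most $\Delta$ points of the line. Let $\theta$ be the fraction of all ordered pairs of planes that are consistent.

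Two given places of a random test have equal keys with probability at most $q^{-2}+\Delta/q+2\theta$. By a union bound over the other places, our assumption makes this probability at least $1/(2d)$. Hence $\theta\ge1/(8d)$.

A plane consistent with both members of a conflicting pair either misses their common line or contains one of their points of agreement. At most a fraction $\varepsilon=(\Delta+1)/q$ of all planes do so.

For a plane $B$, let $\theta_B$ be the fraction of planes consistent with $B$. Let $\kappa_B$ be the fraction of ordered pairs that conflict and whose members are both consistent with $B$. Then $\mathbb E\,\theta_B=\theta$ and $\mathbb E\,\kappa_B\le\varepsilon$, so some $B$ satisfies
$$\theta_B-\frac{\theta}{2\varepsilon}\kappa_B\ge\frac\theta2.$$
Let $U$ be the set of planes consistent with this $B$. Then $|U|\ge\theta K/2$, and two random members of $U$ conflict with probability $\kappa_B/\theta_B^2\le4\varepsilon/\theta^2$.

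**A global polynomial.** Draw $A_1,\dots,A_{\Delta+2}$ independently from $U$. Two of them are equal or parallel with probability at most $q/|U|$. One of them contains a given line with probability at most $(q+1)/|U|$. So, except with probability $O(\Delta^3d^2/q)\le1/2$, the planes are pairwise consistent and no three share a line. Fix the first $\Delta+1$ planes so that this holds for at least half of the choices of the last.

We build a polynomial $P$ of degree at most $\Delta$ one plane at a time. Suppose it agrees with the labels of $A_1,\dots,A_j$, and let $\phi_i$ be an affine form defining $A_i$. On $A_{j+1}$, the label minus $P$ vanishes on $j$ distinct lines. As $\Delta<q$, this difference equals $\phi_1\cdots\phi_jW$ on that plane, where $\deg W\le\Delta-j$. Extend $W$ to $\mathbb F_q^3$ with the same degree, and add $\phi_1\cdots\phi_jW$ to $P$. This preserves the earlier agreements.

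When $j=\Delta+1$, the difference must be zero. Thus a single $P$ agrees with the labels of at least $\theta K/4$ planes.

**The identities hold.** Fix $b$ and form $E_b$ from $P$. Its degree is at most $4\Delta$. We count the pairs $(A,x)$ with $x,\sigma_bx\in A$ and $E_b(x)=0$.

The cyclic shift has at most three eigendirections. So $A\cap\sigma_b^{-1}A$ is a line for all but at most $3q$ planes, and there are at least $(\theta K/4-3q)q=\Omega(q^4/d)$ such pairs.

If some coordinate of $E_b$ were a nonzero polynomial, $E_b$ would have at most $4\Delta q^2$ zeros. Two distinct points lie on $q+1$ planes, and $\sigma_b$ has at most $q$ fixed points. The count would then be at most
$$4\Delta q^2(q+1)+q(q^2+q+1)=O(\Delta q^3),$$
contrary to the choice of $q$. Every $E_b$ therefore vanishes identically, and the graph is colorable. ■

To prove Theorem 2(c), let $d=\lceil4/\eta^2\rceil$. Take the largest $h$ for which the bound of Lemma 6 on the number of players is at most $s_0$. If no $h\ge2$ qualifies, the claim follows from $e\ge1$. Otherwise $h=\Omega(\eta^{4/3}s_0^{1/9})$. Identify the players with coordinates that are sensitive at one zero. Lemmas 5 and 6 give
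$$e=\Omega\big(h/\log(hd)\big)=\Omega\big(\eta^2s_0^{1/10}\big).$$

### 5.3 Linear Exponents under Gap-ETH

For Theorem 5 we use Manurangsi's label cover theorem [22], stated in our terms. Assume Gap-ETH. For every $d\ge2$ and $\delta>0$ there is an $\alpha>0$ such that the following holds for all sufficiently large $K$. Given a key game of size $Y$ with $K$ players and $d$ distinct players per test, no algorithm running in time $O(Y^{\alpha K})$ distinguishes these two cases:

- the game is satisfiable;
- under every labeling, all but a $\delta$ fraction of the tests have $d$ distinct keys.

Take $d=\lceil4/\eta^2\rceil$ and $\delta=1/4$. With $K=s_0$, Lemma 5 gives $e=\Omega(s_0)$. Theorem 2(b) then gives $e=\Omega(s)$, and Theorem 2(a) gives $e^2=\Omega(\tau/\log^2k)$. This proves the first claim. A nonconstant symmetric function changes value between two adjacent weights, so it has $s\ge k/2$.

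Now let $F$ be read-once. There are two cases.

**At least a $1/d^2$ fraction of pairs are links.** By Mader's theorem [21], a graph of average degree at least $4t$ has a $t$-connected subgraph. Here we may take $t=\Omega(k/d^2)$. Route each pair in that subgraph along a uniformly chosen one of $t$ internally disjoint paths. The load is at most $3/t$, and Lemma 4 gives $e=\Omega(k)$. The corresponding bound for dense constraint graphs appears in [13].

**Fewer pairs are links.** Then a random $d$-set $T$ contains no link of size two with probability at least $1/2$. We show that every such $T$ is sensitive at a single zero.

Fix the other variables so that the formula still depends on all of $T$. This is possible because each maximal subformula avoiding $T$ can be given a value that does not determine its parent gate. After moving negations inward, the restricted formula is a literal, or it combines two nonconstant formulas on disjoint variables by $\wedge$, $\vee$ or $\oplus$.

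For $\wedge$ or $\oplus$, a sensitive coordinate on each side would give a link of size two. So the gate is $\vee$, and each side is itself a restriction of $F$. By induction, the restricted formula is a disjunction of literals. Its zero is sensitive on all of $T$.

Take $K=k$. By averaging, some bijection from players to positions sends at least half of the tests to such sets. Keep only those tests. A satisfiable game stays satisfiable. In the other case, at least half of the kept tests have distinct keys under every labeling, so the game is scattered. Lemma 5 gives $e=\Omega(k)$, which completes the proof of Theorem 5.

## 6 Extensions and Further Work

The results on links also apply to the decision problems of [10], where one asks for a vector from each list such that every coordinate satisfies a fixed predicate. Take $F$ to be the negation of the predicate. Minimizing $\widetilde{\mathrm{FP}}$ solves this problem exactly with exponent $\tau$. Lemma 4, without its last row, gives the lower bound $\Omega(\tau/(\ell\log^2k))$ under ETH.

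Theorem 3 locates the best combination of exponent and approximation factor only up to a polynomial. It does not give the exponent at each separate factor. In particular, a formula for a fixed constant factor and arbitrary $F$ remains open. So does the best exponent for non-monotone $F$ with large links, when the factor may depend freely on $F$.

We have also treated only similarity to a single head column. Confidence, and rules with an expression on both sides, appear to need different parameters.
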